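# Matchings Determine the Rank of Diffuse Sparse Random Matrices up to a Constant Factor in Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse code for distributed matrix multiplication is decodable when its random coefficient matrix has full rank. The usual proof finds a matching in the support and applies the Schwartz–Zippel lemma, which needs a weight set that grows with the dimension. We show that, for diffuse supports, a constant factor in density can replace the large weight set.

Let entry $(i,j)$ of a $d\times d$ zero-one matrix equal $1$ independently with probability $p_{ij}$. Suppose that all row and column sums of $p$ are at most $L$ and that every $p_{ij}\le L^{-10}$, where $L\ge\ln d$ is sufficiently large. Then the real rank is below $r$ with probability at most $e^{-L}$ plus the probability that the random bipartite graph with edge probabilities $p_{ij}/4096$ has no matching of size $r$. No regularity, symmetry or expansion is assumed. The rank never exceeds the matching number, so the density is optimal up to the constant. The bound extends to general weights, to rows of prescribed degree, and to fields of large characteristic.

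## I. Introduction

This paper concerns the rank of the random matrices that arise in coded distributed computation. To compute $C=A^{\intercal}B$, one splits $A$ and $B$ into $m$ and $n$ column blocks. Each worker returns a linear combination of a few of the $mn$ products $A_i^{\intercal}B_j$. The coefficients used by the $K$ fastest workers form a $K\times mn$ matrix $M$, and linear decoding is possible exactly when $M$ has rank $mn$.

The *sparse code* of Wang, Liu and Shroff [1] chooses both the support of $M$ and its weights at random. They observed that the theory of discrete random determinants [4]–[6] did not cover their matrices, and they took a combinatorial route. If the weights are indeterminates, the rank equals the size of a largest matching in the support [2]. By the Schwartz–Zippel lemma [3], this remains true with high probability for weights drawn from a set $S$ of size $(mn)^2$.

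### A. Motivation: The Size of the Weight Set

This argument applies to every support, but it needs $|S|\gg mn$. It says nothing about the simplest code, in which each worker just adds its products.

For such weights, the known results depend on the structure of the support. They cover:

- complete supports [4]–[7];
- Erdős–Rényi supports [8]–[10];
- uniformly random supports with given degrees [11], [12];
- supports that expand, or that are dense and well connected [13], [14].

Tikhomirov [15] describes quantitative invertibility without such assumptions as an open problem. It is also the relevant case for coding, since workers may have unequal loads and may hold different parts of the data.

For a general support, degree conditions cannot give the answer. Even in a regular graph, the sampling rate needed to retain a perfect matching can be far above the rate needed to avoid isolated vertices [16]. We therefore ask: *does the existence of a matching govern the rank for an arbitrary placement of the data, even when all weights equal one?*

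### B. Main Contribution

We prove that it does, up to an absolute constant factor in density, whenever the placement is *diffuse*. This means that every entry has small probability compared with a fixed inverse power of both the expected degrees and the logarithm of the dimension. The reduction from determinants to matchings in [1] then holds with bounded weights, and it costs no additional workers.

The proof replaces numerical entries by indeterminates, one row or column at a time. Its first step makes a random half of the rows and columns symbolic, at a constant cost in density. The inequality behind this step is a form of the level-set argument of Halász [17], as used in [4]–[6]. Hunter, Kwan and Sauermann [7] use a related comparison between a row and a thinned row. Matrices with both numbers and indeterminates are the mixed matrices of [18].

The remaining rows can be made symbolic unless the kernel of the matrix avoids the symbolic columns. A counting argument shows that, if it does so, then making a few more columns numerical raises the corank substantially. We exclude this by an extremal argument. Among all partially symbolic models, we maximize an exponential moment of the corank, with a small penalty for every line forced to be numerical. A pinning argument, in the spirit of [11], [19], shows that the maximizer has no such line. All estimates are local, so the loss in density does not grow with the dimension.

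## II. Preliminary

Let $\mathbb F$ be a field. Put $\kappa=0$ in characteristic zero and $\kappa=1/\operatorname{char}\mathbb F$ otherwise. All matrices are $d\times d$, and rectangular matrices are padded with zeros. A *line* is a row or a column.

**Definition 1** *(Sampled matrix).* Row $i$ has a set $N_i\subseteq[d]$ of available columns and a degree $\ell_i\le|N_i|$. It picks a uniformly random $\ell_i$-subset of $N_i$. Each picked position $j$ receives a weight $w_{ij}\in\mathbb F$, and the other entries are zero. The weights have arbitrary finitely supported laws, and all choices are independent. The *activity* of an entry is

$$
a_{ij}=\frac{\ell_i}{|N_i|}\,\mathbb P(w_{ij}\ne w'_{ij})\qquad(j\in N_i),
$$

where $w'_{ij}$ is an independent copy of $w_{ij}$. For $j\notin N_i$, put $a_{ij}=0$.

Taking $\ell_i=|N_i|$ gives every matrix with independent finitely supported entries. Taking $N_i$ to be all blocks gives the code of [1], conditioned on its degrees.

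**Definition 2** *(Diffuse profile).* A nonnegative matrix $p$ is *$L$-diffuse* if its row and column sums are at most $L$ and its entries are at most $L^{-10}$.

For example, every $p$ with entries at most $d^{-10/11}$ is $d^{1/11}$-diffuse. Write $G(p)$ for the bipartite graph containing each edge $ij$ independently with probability $p_{ij}$. Write $\nu$ for the size of a largest matching.

### A. Main Results

**Theorem 1.** *There is an absolute constant $L_0$ with the following property. Let $L\ge\max\{L_0,\ln d\}$. Let $M$ be a sampled matrix, and let $p$ be an $L$-diffuse profile with $p_{ij}\le a_{ij}$ for all $i,j$. Then, for every integer $r$,*

$$
\mathbb P(\operatorname{rank}M<r)\le
\mathbb P\big(\nu(G(p/4096))<r\big)+e^{-L}+2d\kappa. \tag{1}
$$

Table I compares this with earlier results. The results for particular supports are more precise within their ranges.

**Table I: Comparison of Existing Rank Guarantees**

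| Result | Support | Weights | Conclusion |
|---|---|---|---|
| [1]–[3] | arbitrary | $\lvert S\rvert\gg d$ | rank equals matching number |
| [4]–[7] | complete | two values suffice | singular with probability $e^{-\Omega(d)}$ |
| [8]–[10] | Erdős–Rényi | all ones | sharp threshold, combinatorial rank formulas |
| [11], [12] | uniform given degrees | general | asymptotic rank, full-rank condition |
| [13] | expanding | random signs | full rank with high probability |
| Theorem 1 | any diffuse profile | all ones allowed, with independent inclusion | matching threshold up to a constant |

We give three consequences over $\mathbb R$.

**Corollary 1.** *Let $p$ be $L$-diffuse, with $L\ge\max\{L_0,\ln d\}$. Form $M$ by placing arbitrary prescribed nonzero numbers on the edges of $G(p)$. Then*

$$
\mathbb P\big(\nu(G(p))<r\big)\le\mathbb P(\operatorname{rank}M<r)
\le\mathbb P\big(\nu(G(p/4096))<r\big)+e^{-L}.
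$$

*Proof.* A nonzero $r\times r$ minor contains a matching of size $r$. For the upper bound, $a_{ij}=2p_{ij}(1-p_{ij})\ge p_{ij}$. ∎

**Corollary 2** *(Invertibility threshold).* *Let $H$ be a bipartite graph with $d$ vertices on each side and maximum degree $\Delta$, where $d$ is sufficiently large. Let $H_x$ retain each edge with probability $x$. Suppose that $H_\theta$ has a perfect matching with probability at least $1/2$, and that an integer $k\ge1$ satisfies*

$$
4096k\theta\le\min\{\Delta^{-10/11},(\ln d)^{-10}\}.
$$

*Then, for every $x\in[4096k\theta,1/2]$, the biadjacency matrix of $H_x$ is invertible with probability at least $1-2^{-k}-1/d$.*

*Proof.* Apply Theorem 1 to the profile equal to $4096k\theta$ on $H$, with $L=(4096k\theta)^{-1/10}$. The graph $H_{k\theta}$ can be coupled to contain $k$ independent copies of $H_\theta$. ∎

**Corollary 3** *(Codes with unit weights).* *Suppose that each of $K$ workers includes each block independently, worker $k$ including block $j$ with probability $q_{kj}$. Assume that $4096q$ is $L$-diffuse, with $L\ge\max\{L_0,\ln K,\ln(mn)\}$. Suppose that, with probability at least $1-\delta$, some choice of weights gives rank $mn$. Then the code with inclusion probabilities $4096q$ and all weights equal to one is decodable from the same $K$ workers with probability at least $1-\delta-e^{-L}$.*

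*Proof.* Rank $mn$ requires a matching of size $mn$. Apply Corollary 1. ∎

**Remark 1.** Consider the code of [1] with any $|S|\ge2$ and all degrees at least $2^{15}\ln(mn)$. Theorem 1 and the Erdős–Rényi matching threshold [20] show that a given set of $mn$ workers suffices with high probability. The theorem gives no such conclusion for the Wave Soliton distribution of [1]. For bounded $S$ that conclusion is false: with probability bounded away from zero, two workers of degree two choose identical rows.

**Remark 2.** The results concern rank. They do not bound decoding time or condition number, and the constants have not been optimized.

## III. Mixed Matrices

We first explain the main obstacle through an example. We then define the family of models used in the proof.

### A. Motivating Example

Suppose that a row receives a Poisson number of random signs, with mean $\Lambda$, and that the other rows span the hyperplane of vectors with sum zero. The row lies in this hyperplane with probability about $(2\pi\Lambda)^{-1/2}$. A row of indeterminates does so only if it is empty, which has probability $e^{-\Lambda}$. Thus no constant reduction of the density justifies replacing the signs by indeterminates outright.

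However, dividing $\Lambda$ by four doubles the first probability. After this thinning, we can afford to make the row symbolic with probability $1/2$. The same applies to columns.

Once half of the columns are symbolic, a row in the hyperplane must avoid all of them. This has probability about $e^{-\Lambda/2}$, which is the decay we need. The difficulty is that the subspace is itself random. Its normal vectors could be supported almost entirely on the columns that stayed numerical.

### B. General Construction

Fix $M$ and $p$ as in Theorem 1. When $p_{ij}>0$, let $\zeta_{ij}$ have the law of $w_{ij}-w'_{ij}$ conditioned to be nonzero. Put

$$
\alpha=L^{-7},\qquad \eta=L^{-2}/1000.
$$

**Definition 3** *(Mixed matrix).* An *assignment* $\sigma$ gives every line one of three states.

- A *mixed* line is numerical or symbolic, each with probability $1/2$.
- A *guarded* line is numerical, and it is *pinned* with probability $\eta$.
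- A *retired* line is symbolic.

Entry $(i,j)$ receives a Poisson number of *arrivals* with mean $8^{-s}p_{ij}/32$, where $s\in\{0,1,2\}$ is the number of its lines that are retired. Each arrival carries a copy of $\zeta_{ij}$. All these random choices are independent.

An entry with no arrival is zero. Otherwise, it is the sum of the carried values if both its lines are numerical, and it is its own indeterminate $x_{ij}$ if either line is symbolic.

Delete the pinned lines and define

$$
Z=d-\#\{\text{pinned lines}\}-\operatorname{rank}(\text{remaining matrix}).
$$

Ranks are taken over the field of rational functions in the $x_{ij}$. Pinning one more line changes $Z$ by $0$ or $-1$. With no guarded lines, $Z$ is the corank.

Write "mix" and "ret" for the assignments in which all lines are mixed or all lines are retired. Under ret, the support is a random graph $G_1$ with edge probabilities $1-e^{-p_{ij}/2048}$. Distinct matchings contribute distinct monomials to a minor, so in this case $Z=d-\nu(G_1)$.

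**Lemma 1** *(Reduction).* *For every $r$,*

$$
\mathbb P(\operatorname{rank}M<r)\le\mathbb P_{\rm mix}(Z>d-r)+2d\kappa.
$$

All lemmas are proved in the Appendix.

## IV. Theoretical Analysis

It remains to pass from mix to ret. Let $b(\sigma)$ be the number of guarded lines, and define

$$
\Psi(\sigma)=\mathbb E_\sigma e^{\alpha Z},\qquad
\Phi=\max_\sigma\ \Psi(\sigma)\,e^{-\alpha\eta b(\sigma)}. \tag{2}
$$

The maximum is over finitely many assignments. Throughout, $L_0$ is taken large enough for the stated numerical inequalities.

### A. Retiring One Line

Let row $i$ be mixed or guarded under $\sigma$, and let $\sigma'$ be obtained by retiring it. The definitions are symmetric under transposition, so everything below also holds for columns.

Let $\lambda_j$ be the arrival rate of entry $(i,j)$ under $\sigma$, and write $\lambda(U)=\sum_{j\in U}\lambda_j$. Then

$$
\lambda_j\le L^{-10},\qquad \sum_j\lambda_j\le L. \tag{3}
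$$

Let $\omega$ consist of all the randomness except the type, pin and arrivals of row $i$. It has the same law under $\sigma$ and $\sigma'$, and it determines the following objects.

- $Z_0$ is the value that $Z$ would take if row $i$ were pinned.
- $\mathcal K$ is the space of vectors that vanish on the pinned columns and are annihilated by all unpinned rows other than $i$.
- $V$ is the set of coordinates on which $\mathcal K$ does not vanish identically.
- For $J\subseteq[d]$, $V_J$ is the corresponding set for the subspace $\{u\in\mathcal K:u_J=0\}$.

Under either assignment, $Z\in\{Z_0,Z_0+1\}$. The larger value occurs exactly when row $i$ is unpinned and annihilates $\mathcal K$. Let $q$ and $q'$ be its conditional probabilities, given $\omega$, under $\sigma$ and $\sigma'$.

Let $\Gamma$ be the set of guarded columns, and let $V^{\rm sym}$ be the set of symbolic columns in $V$. Define the *bias event*

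$$
\mathcal B=\Big\{\lambda(V\setminus\Gamma)\ge1\ \text{ and }\
\lambda(V^{\rm sym})<\tfrac14\lambda(V\setminus\Gamma)\Big\}.
$$

Also define

$$
g=\mathbb E_J\,\lambda\big(\Gamma\cap(V\setminus V_J)\big),
$$

where $J$ is the set of columns hit by independent Poisson arrivals with rates $\lambda_j$. Note that $g=0$ when no column is guarded.

**Lemma 2** *(Retiring).* *For every $\omega$, we have $q\le q'+\mathbf 1_{\mathcal B}+g$.*

The next two lemmas bound the two error terms.

**Lemma 3** *(Pinning).* $\ \mathbb E[e^{\alpha Z_0}g]\le33L^{-5/2}\,\Psi(\sigma)$.

**Lemma 4** *(Bias).* $\ \mathbb E[e^{\alpha Z_0}\mathbf 1_{\mathcal B}]\le e^{-L^2/50}\,\Phi\,e^{\alpha\eta b(\sigma)}$.

### B. The Extremal Assignment

Lemma 4 is useful only if $\Phi$ is small. We now show that the retired model controls it.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\Phi\le2\Psi({\rm ret})$.*

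*Proof.* For any $\sigma$ and $\sigma'$ as above, Lemma 2 gives

$$
\Psi(\sigma)-\Psi(\sigma')=(e^\alpha-1)\,\mathbb E[e^{\alpha Z_0}(q-q')]
\le2\alpha\,\mathbb E[e^{\alpha Z_0}(\mathbf 1_{\mathcal B}+g)]. \tag{4}
$$

Let $\sigma$ attain the maximum in (2), so that $\Psi(\sigma)=\Phi e^{\alpha\eta b(\sigma)}$. Suppose that it has a guarded line, and retire that line. Maximality gives $\Psi(\sigma')\le e^{-\alpha\eta}\Psi(\sigma)$. Together with (4) and Lemmas 3 and 4, this yields

$$
\frac{\alpha\eta}{2}\le1-e^{-\alpha\eta}
\le2\alpha\big(e^{-L^2/50}+33L^{-5/2}\big).
$$

Since $\eta=L^{-2}/1000$, this is false for large $L$. Hence $\sigma$ has no guarded line, and $\Psi(\sigma)=\Phi$.

Now retire the mixed lines of $\sigma$ one at a time. There are at most $2d$ steps, and $g=0$ in each. By (4) and Lemma 4,

$$
\Phi\le\Psi({\rm ret})+4d\alpha e^{-L^2/50}\Phi.
$$

As $d\le e^L$, the last term is at most $\Phi/2$. ∎

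### C. Full Rank Probability

Let $G_0=G(p/4096)$. Each edge probability of $G_1$ is at least $3/2$ times the corresponding probability for $G_0$. This margin gives an exponential tail.

**Lemma 5** *(Matching tail).* *For all integers $r$ and $s\ge1$,*

$$
\mathbb P(\nu(G_0)\ge r)\;\mathbb P(\nu(G_1)\le r-s)\le(2/3)^s.
$$

*Proof of Theorem 1.* We may assume that $\mathbb P(\nu(G_0)\ge r)\ge e^{-L}$, since otherwise the right side of (1) exceeds one. Lemma 5 then gives

$$
e^{-\alpha(d-r)}\Psi({\rm ret})=\mathbb E\,e^{\alpha(r-\nu(G_1))}
\le1+e^L\sum_{s\ge1}(2e^\alpha/3)^s\le4e^L. \tag{5}
$$

Start from mix and retire all $2d$ lines in turn. No line is ever guarded. In each step, Lemmas 2 and 4, Theorem 2 and (5) give

$$
\begin{aligned}
\mathbb P_\sigma(Z>d-r)-\mathbb P_{\sigma'}(Z>d-r)
&=\mathbb E[\mathbf 1_{\{Z_0=d-r\}}(q-q')]\\
&\le e^{-\alpha(d-r)}\,\mathbb E[e^{\alpha Z_0}\mathbf 1_{\mathcal B}]\\
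&\le8e^{L-L^2/50}.
\end{aligned}
$$

The total is at most $16d\,e^{L-L^2/50}\le e^{-L}$. Finally,

$$
\mathbb P_{\rm ret}(Z>d-r)=\mathbb P(\nu(G_1)<r)\le\mathbb P(\nu(G_0)<r).
$$

Lemma 1 completes the proof. ∎

## V. Conclusion

For every diffuse profile, the density at which a random matrix reaches a given rank is within an absolute constant of the density at which its support contains a matching of that size. Sparse codes with diffuse independent inclusion can therefore use unit weights, at a constant factor in load and with the same number of workers.

Two questions remain. We do not know whether the constant can be replaced by $1+o(1)$ in Corollary 1. We also do not know whether Theorem 1 holds without diffuseness.

## References

[1] S. Wang, J. Liu and N. Shroff, "Coded sparse matrix multiplication," arXiv:1802.03430, 2018.

[2] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards B*, 1967.

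[3] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, 1980.

[4] J. Kahn, J. Komlós and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, 1995.

[5] T. Tao and V. Vu, "On the singularity probability of random Bernoulli matrices," *J. Amer. Math. Soc.*, 2007.

[6] J. Bourgain, V. Vu and P. M. Wood, "On the singularity probability of discrete random matrices," *J. Funct. Anal.*, 2010.

[7] Z. Hunter, M. Kwan and L. Sauermann, "Exponential anticoncentration of the permanent," arXiv:2509.22577.

[8] K. Costello and V. Vu, "On the rank of random sparse matrices," *Combin. Probab. Comput.*, 2010.

[9] A. Basak and M. Rudelson, "Sharp transition of the invertibility of the adjacency matrices of sparse random graphs," *Probab. Theory Related Fields*, 2021.

[10] M. Glasgow, M. Kwan, A. Sah and M. Sawhney, "The exact rank of sparse random graphs," arXiv:2303.05435.

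[11] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, "The rank of sparse random matrices," *SODA*, 2020.

[12] A. Coja-Oghlan, P. Gao, M. Hahn-Klimroth, J. Lee, N. Müller and M. Rolvien, "The full rank condition for sparse random matrices," *Combin. Probab. Comput.*, 2024.

[13] N. Cook, "On the singularity of adjacency matrices for random regular digraphs," arXiv:1411.0243.

[14] N. Cook, "Lower bounds for the smallest singular value of structured random matrices," arXiv:1608.07347.

[15] K. Tikhomirov, "On pseudospectrum of inhomogeneous non-Hermitian random matrices," arXiv:2307.08211.

[16] A. Goel, M. Kapralov and S. Khanna, "Perfect matchings via uniform sampling in regular bipartite graphs," arXiv:0811.2457.

[17] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, 1977.

[18] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.

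[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[20] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

[21] M. Kneser, "Summenmengen in lokalkompakten abelschen Gruppen," *Math. Z.*, 1956.

[22] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

## Appendix

### A. Proof of Lemma 1

Fix all rows except one, called $y$. The fixed rows may contain indeterminates. The event $\{\operatorname{rank}<r\}$ is then impossible, certain, or equal to $\{y\in W\}$, where $W$ is the span of the fixed rows. Let $v_j$ be the image of the $j$th unit vector in the quotient by $W$. It suffices to compare probabilities of the event $\sum_jy_jv_j=0$. The same holds for columns. We omit the index of the line being replaced.

The finitely many possible values of $w_jv_j$ generate an additive group. Its dual group is a torus in characteristic zero, and a finite vector space over the prime field otherwise. Let $\mu$ be its Haar probability measure. A random group element $Y$ satisfies

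$$
\mathbb P(Y=0)=\int\mathbb E\chi(Y)\,d\mu(\chi).
$$

For $p_j>0$, put $\psi_j(\chi)=1-\mathbb E\chi(\zeta_jv_j)$. Since $\zeta_j$ is symmetric,

$$
\psi_j(\chi)=\tfrac12\mathbb E|1-\chi(\zeta_jv_j)|^2\ge0. \tag{6}
$$

Terms with $p_j=0$ are omitted from sums involving $\psi_j$. A numerical Poisson row with rates $t_j$ lies in $W$ with probability

$$
R(t)=\int\exp\Big(-\sum_jt_j\psi_j\Big)d\mu.
$$

A symbolic row with these rates lies in $W$ exactly when no arrival has $v_j\ne0$. This has probability $e^{-\Lambda(t)}$, where $\Lambda(t)=\sum_{j:v_j\ne0}t_j$.

**Step 1: Poisson rows.** Put $\varphi_j=\mathbb E\chi(w_jv_j)$. For $p_j>0$,

$$
1-|\varphi_j|\ge\tfrac12(1-|\varphi_j|^2)=\tfrac12\mathbb P(w_j\ne w'_j)\psi_j.
$$

Maclaurin's inequality states that the average product of $\ell$ distinct terms from a nonnegative list is at most the $\ell$th power of the mean of the list. Hence a sampled row satisfies

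$$
\Big|\mathbb E\chi\Big(\sum_jy_jv_j\Big)\Big|
\le\Big(\frac1{|N|}\sum_{j\in N}|\varphi_j|\Big)^{\ell}
\le\exp\Big(-\frac12\sum_jp_j\psi_j\Big).
$$

Thus $\mathbb P(y\in W)\le R(p/2)$. Replacing the rows in turn by numerical Poisson rows with rates $p_{ij}/2$ can only increase the probability of rank below $r$. The entries are now independent.

**Step 2: A relative inequality.** We claim that

$$
R(4t)\le\tfrac12R(t)+\tfrac12e^{-\Lambda(t)}+\kappa. \tag{7}
$$

We use Kneser's theorem [21] in the following form, with the dual group written additively. For a nonempty compact subset $X$,

$$
\mu(X+X)=1\quad\text{or}\quad\mu(X+X)\ge2\mu(X)-\kappa.
$$

On a torus, this is the inequality for connected groups. In the finite case, the subtracted term is the measure of the stabilizer of $X+X$, and every proper subgroup has measure at most $\kappa$.

Let $E=\sum_jt_j\psi_j$ and $F(s)=\mu\{E\le s\}$ for $s\ge0$. By (6) and Minkowski's inequality, $\sqrt E$ is subadditive. Thus $X=\{E\le s/4\}$ satisfies $X+X\subseteq\{E\le s\}$.

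If $F(s)<1$, Kneser's theorem gives $F(s/4)\le F(s)/2+\kappa$. If $F(s)=1$, then $s\ge\int E\,d\mu=\Lambda(t)$. In either case,

$$
F(s/4)\le\tfrac12F(s)+\tfrac12\mathbf 1_{\{s\ge\Lambda(t)\}}+\kappa.
$$

Integrating against $e^{-s}ds$ proves (7).

**Step 3: Rows and columns.** By (7), each row may be replaced by one with rates $p_{ij}/8$ that is numerical or symbolic with equal probability. Each replacement costs at most $\kappa$.

Condition on the row types, so that the columns are independent. In a given column, write the rates in the numerical rows as $4t$ and those in the symbolic rows as $4t'$. The indeterminates in this column occur in no other column. Its probability of lying in the span of the others is therefore

$$
e^{-4\Lambda(t')}R(4t)\le
\tfrac12e^{-\Lambda(t')}R(t)+\tfrac12e^{-\Lambda(t')-\Lambda(t)}+\kappa.
$$

The first two terms give the probability for a mixed column with rates $p_{ij}/32$. Replacing all columns in turn produces the model mix. The total cost is at most $2d\kappa$. ∎

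### B. Proof of Lemma 2

Let $y$ be row $i$, and put $\Lambda=\lambda(V)$. The space $\mathcal K$ has a basis that involves no indeterminate of row $i$. Hence $y$ cannot annihilate $\mathcal K$ if it has an indeterminate in a column of $V$. In particular, $q'=e^{-\Lambda/8}$.

**Case 1:** $\Lambda\le2$. If exactly one arrival falls in $V$, then $y$ has exactly one nonzero entry on $V$, and it does not annihilate $\mathcal K$. Therefore

$$
q\le1-\Lambda e^{-\Lambda}\le1-\Lambda/8\le q'.
$$

**Case 2:** $\Lambda>2$ and $\lambda(V\setminus\Gamma)\ge\Lambda/2$. Outside $\mathcal B$ we have $\lambda(V^{\rm sym})\ge\Lambda/8$. A row annihilating $\mathcal K$ has no arrival in $V^{\rm sym}$. Thus $q\le q'+\mathbf 1_{\mathcal B}$.

**Case 3:** $\lambda(V\cap\Gamma)>\Lambda/2$. The probability of no arrival in $V\cap\Gamma$ is at most $q'$.

Suppose instead that $y$ annihilates $\mathcal K$ and has an arrival at some $j\in V\cap\Gamma$. Let $J$ be the set of columns hit by the other arrivals. We claim that $j\notin V_J$. This is clear if $j\in J$. Otherwise $y_j\ne0$, and every $u\in\mathcal K$ with $u_J=0$ satisfies $y_ju_j=0$.

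By the Mecke formula for Poisson arrivals, the expected number of arrivals with $j\in\Gamma\cap(V\setminus V_J)$ is

$$
\sum_{j\in\Gamma}\lambda_j\,\mathbb P_J(j\in V\setminus V_J)=g.
$$

Hence $q\le q'+g$. ∎

### C. Proof of Lemma 3

Fix $J$, and fix all of $\omega$ except the set $P\subseteq\Gamma$ of pinned columns. Its indicators $\xi_j$ are independent with mean $\eta$. As $P$ varies, $Z_0$ equals $\dim\mathcal K$ plus a constant.

Put $f(P)=e^{\alpha Z_0}$, and let $h(P)$ be the dimension of the projection of $\mathcal K$ to the coordinates $J$. Both functions are nonincreasing in $P$, and $0\le h\le|J|$.

If $j\in V\setminus V_J$, then pinning $j$ lowers $\dim\mathcal K$ by one and preserves the subspace vanishing on $J$. It therefore lowers $h$ by one. Thus, for every $j\in\Gamma$,

$$
f(P)\mathbf 1_{\{j\in V\setminus V_J\}}\le(fh)(P)-(fh)(P\cup\{j\}).
$$

The expectation of the right side is $\mathbb E[fh\,(1-\xi_j/\eta)]$. Multiplying by $\lambda_j$ and summing gives

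$$
\mathbb E\big[f\,\lambda(\Gamma\cap(V\setminus V_J))\big]\le|J|\,\mathbb E[fY_+],
\qquad Y=\sum_{j\in\Gamma}\lambda_j(1-\xi_j/\eta). \tag{8}
$$

Reweight the law of $P$ by $f/\mathbb Ef$. Adding one pin multiplies $f$ by a factor in $[e^{-\alpha},1]$. Under the new law, each $\xi_j$ therefore equals one with conditional probability at least $\eta e^{-\alpha}$, whatever the other indicators are. Sequential coupling shows that this law dominates independent indicators of mean $\eta e^{-\alpha}$.

The function $Y_+$ is nonincreasing. Under the independent law, its expectation is at most the mean of $Y$ plus the standard deviation of $Y$. By (3),

$$
\frac{\mathbb E[fY_+]}{\mathbb Ef}
\le\alpha\sum_j\lambda_j+\Big(\sum_j\lambda_j^2/\eta\Big)^{1/2}
\le L^{-6}+\sqrt{1000}\,L^{-7/2}\le33L^{-7/2}.
$$

Insert this in (8) and average. The set $J$ is independent of $\omega$, with $\mathbb E|J|\le L$. Also $\mathbb Ee^{\alpha Z_0}\le\Psi(\sigma)$. The lemma follows. ∎

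### D. Proof of Lemma 4

Put $t_j=L^{10}\lambda_j$. By (3), $0\le t_j\le1$ and $\sum_jt_j\le L^{11}$.

Let $T$ be the set of mixed columns that are numerical. Fix everything else in $\omega$, including all arrivals and their carried values, and write $Z_0(T)$, $\mathcal K(T)$ and $V(T)$. Making a column numerical specializes indeterminates, so $Z_0(T)$ is nondecreasing in $T$.

Independently, form a set $Q$ containing each mixed column $j$ with probability $t_j/2$.

**Step 1: Bias forces growth of the kernel.** We show that

$$
\mathbb E[e^{\alpha Z_0(T)}\mathbf 1_{\mathcal B}]
\le2e^{-L^2/40}\,\mathbb Ee^{\alpha Z_0(T\cup Q)}. \tag{9}
$$

Let $T'=T\cup(Q\setminus V(T))$. The columns in $V(T)$ are the same under $T$ and $T'$. Hence

$$
\mathcal K(T)=\{u\in\mathcal K(T'):\operatorname{supp}u\subseteq V(T)\}. \tag{10}
$$

The codimension of this subspace is $s=Z_0(T')-Z_0(T)$. Put $s_0=L^9/40$.

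If $s>s_0$, then $Z_0(T)\le Z_0(T\cup Q)-s_0$. Since $\alpha s_0=L^2/40$, these outcomes contribute at most half of the right side of (9).

Now consider outcomes in $\mathcal B$ with $s\le s_0$. By (10), $\mathcal K(T)$ is obtained from $\mathcal K(T')$ by setting $s$ coordinates to zero. For each value $X$ of $T'$, the number of possible values $U$ of $V(T)$ is therefore at most

$$
(d+1)^{s_0}\le e^{L^{10}/20}.
$$

Fix such a pair $(X,U)$. The outcomes in question satisfy

$$
T\cap U=X\cap U,\qquad (T\cup Q)\setminus U=X\setminus U.
$$

A mixed column belongs to $T$ with probability $1/2$, and to $T\cup Q$ with probability $\frac12(1+t_j/2)$. By independence, the probability of the two displayed conditions is

$$
\mathbb P(T\cup Q=X)
\prod_{j\in U\cap X}\frac1{1+t_j/2}
\prod_{\substack{j\in U\setminus X\\ j\text{ mixed}}}\frac1{1-t_j/2}. \tag{11}
$$

Let $\tau=\sum_{j\in U\setminus\Gamma}t_j$. Because the pair arises from $\mathcal B$, we have $\tau\ge L^{10}$. The columns in the first product have total $t$-weight at least $3\tau/4$. Those in the second have total $t$-weight at most $\tau/4$.

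On $[0,1]$ we have $\ln(1+t/2)\ge0.4t$ and $-\ln(1-t/2)\le0.7t$. The two products in (11) are thus together at most

$$
e^{-0.3\tau+0.175\tau}\le e^{-L^{10}/8}.
$$

Use $Z_0(T)\le Z_0(X)$, and sum over $U$ and $X$. The outcomes with $s\le s_0$ contribute at most

$$
e^{L^{10}/20-L^{10}/8}\,\mathbb Ee^{\alpha Z_0(T\cup Q)}.
$$

This proves (9). We now average (9) over the rest of $\omega$.

**Step 2: Comparison with guarded assignments.** Fix $Q$, and let $\sigma_Q$ be obtained from $\sigma$ by guarding the columns in $Q$. This changes no arrival rate. It makes those columns numerical and pins each of them independently with probability $\eta$.

Each new pin lowers $Z_0$ by at most one, and $Z\ge Z_0$. Jensen's inequality gives

$$
\Psi(\sigma_Q)\ge e^{-\alpha\eta|Q|}\,\mathbb E[e^{\alpha Z_0(T\cup Q)}\mid Q].
$$

By (2), $\Psi(\sigma_Q)\le\Phi e^{\alpha\eta(b(\sigma)+|Q|)}$. Consequently,

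$$
\mathbb Ee^{\alpha Z_0(T\cup Q)}\le\Phi e^{\alpha\eta b(\sigma)}\,\mathbb Ee^{2\alpha\eta|Q|}.
$$

Finally,

$$
\mathbb Ee^{2\alpha\eta|Q|}
\le\exp\Big(\tfrac12(e^{2\alpha\eta}-1)\sum_jt_j\Big)
\le e^{2\alpha\eta L^{11}}=e^{L^2/500}.
$$

Combine these bounds with (9). For large $L$, we have $2e^{-L^2/40+L^2/500}\le e^{-L^2/50}$. ∎

### E. Proof of Lemma 5

We use Marton's sequential coupling [22]. Assume that both events have positive probability. Let $X$ be $G_0$ conditioned on $\nu\ge r$, and let $Y$ be $G_1$ conditioned on $\nu\le r-s$. Under any coupling, $|X\setminus Y|\ge s$.

Generate both graphs edge by edge, using a common uniform variable for each edge. For the current edge, let $x$ and $y$ be its conditional probabilities given the respective histories. It belongs to $X\setminus Y$ with conditional probability $(x-y)_+$.

Let $u$ and $v$ be its probabilities in $G_0$ and $G_1$, so that $v\ge3u/2$. Put $\beta=\ln(3/2)$. The variational formula for the binary relative entropy $D$ gives

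$$
D(x\|u)\ge\beta x-u(e^\beta-1),\qquad
D(y\|v)\ge-\beta y+v(1-e^{-\beta}).
$$

Adding these, and using nonnegativity of relative entropy, we obtain

$$
\beta(x-y)_+\le D(x\|u)+D(y\|v).
$$

Sum over the edges and take expectations. By the chain rule for relative entropy,

$$
\beta s\le-\ln\mathbb P(\nu(G_0)\ge r)-\ln\mathbb P(\nu(G_1)\le r-s).
$$

This is the stated inequality. ∎
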